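# Coded Departure Handoffs for Open Multi-Agent Systems: A Sharp Out-Neighbor Threshold for Historical Averaging when Nodes Are Lost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the average over all nodes that have ever been active in an open multi-agent system with dynamic directed links. The existing approach requires every departing node to hand its mass to a remaining out-neighbor. We ask how many such out-neighbors are needed if up to $f$ unidentified nodes leave for good without a handoff. In our model, $n$ indexed nodes with states in $\{0,\dots,M\}$ share a clock, the nodes that keep returning can eventually reach one another within bounded windows, and each lost node has had one opportunity to hand off its own initial state. We show that the threshold is $f+1$. With $f+1$ out-neighbors, and a topology independent of the random choices, a randomized algorithm reaches the exact average in finite time with probability $1-\delta$. For $f\ge1$ it uses $O(f^3\log(nM)+f^2\log(1/\delta))$ bits per node, however many departures occur. With $f$ out-neighbors and $1\le f\le n/2$, every exact algorithm with error probability at most $1/20$ needs $\Omega(n\log(M+1))$ bits, even if every initial state can reach a surviving node. With $2f+1$ out-neighbors, a deterministic algorithm uses $O(f\log(nM))$ bits.

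## 1. Introduction

In an open multi-agent system (OMAS), nodes enter and exit while a computation is in progress. Most averaging algorithms for such systems aim at the nodes that are currently present [2–5]. Hu, Johansson and Rikos [1] introduced another objective, the *historical average*, which includes every node that has been active at least once. This is the relevant quantity when a measurement outlives the sensor that took it.

Their algorithm QAIOD protects the data of a departing node by a handoff: the node passes all of its mass to one out-neighbor that remains active. Their three theorems all rest on such an out-neighbor being available at every departure. However, handoffs also concentrate information. A node that fails without notice may take with it the states of many nodes that left correctly. The survivors may not even know that it existed.

This raises the following question. *If a few nodes miss their handoff, can the other nodes compensate by handing off to more out-neighbors, and how many do they need?*

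Sending copies does not answer it. Copies are added into different partial sums, which are later copied and merged again, so the survivors cannot tell what has been counted twice. Keeping a table of all initial states avoids this, but takes memory linear in the network size.

**Main Contributions.** Suppose that at most $f$ nodes are lost and that every other final departure has $d$ remaining out-neighbors. Under Assumptions 1–3 below, we obtain the following results.

- For $d=2f+1$, the deterministic algorithm CHA computes the exact historical sum and count in finite time. Its messages have $O(\log(nM))$ bits for every $f$ (Theorem 1).
- For $d=f+1$, the randomized algorithm RCHA does the same with probability $1-\delta$. Its memory is polynomial in $f$ and logarithmic in $n$, $M$ and $1/\delta$. Neither the memory nor the error probability grows with the number of handoffs, which may be infinite (Theorem 2). This is our main result.
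- For $1\le d\le f\le n/2$, exact computation needs as much memory as the full table, up to a constant factor, even on networks where the table succeeds (Theorem 3(a)). In particular, a *single* violation of the handoff condition of [1] raises the required memory from logarithmic to linear in $n$.
- For $d\le f$ and fixed $f\ge2$, the required memory remains polynomial in $n$ even if every handoff reaches a node that never leaves (Theorem 3(b)).

**Paper Organization.** Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Sections 5 and 6 present the two algorithms, and Section 7 the lower bounds. Section 8 contains a worked example, and Section 9 concludes. The proofs are in the appendices.

## 2. Related Works

Gossip averaging with random arrivals and departures is analyzed in [3]. For directed links, [4, 5] give real-valued algorithms and [1, 2] give quantized ones. The work in [6] treats announced and unannounced departures for the maximum, which is unaffected by double counting. The work in [7] aims at the original objective of an optimization problem after node failures. Unlike QAIOD, our algorithms use node indices and a known bound on the network size.

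Outside the OMAS literature, [8] shows that crashes can greatly increase the communication needed for summation in a static network. Duplicate-insensitive synopses [9] allow redundant forwarding but give approximate sums, and exact counting of distinct items in a stream needs linear space [10]. Our lower bounds have the same source of difficulty, and their proofs use the standard direct-sum method for mutual information (see, e.g., [16]).

The closest technique is gradient coding [11], particularly its version for arbitrary data placement [12]. There, a master recovers a sum from a fixed set of workers. Each item must be placed at $f+1$ workers to tolerate $f$ *erasures*, whose positions are known, and at $2f+1$ workers to tolerate $f$ *errors*, whose positions are not. Re-encoding shares by interpolation is also familiar from secret redistribution [14] and from coded secure aggregation [13].

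In an OMAS, a lost node is just as silent as one that left correctly or never joined. It therefore acts as an error. CHA combines the above coding ideas accordingly, with a rule that moves shares locally, and it uses $2f+1$ recipients. RCHA attains the erasure threshold $f+1$ although no node knows the membership of the network. That randomness can make errors as cheap as erasures is a known principle in network coding [15], where there is a designated source and receiver. Here neither exists. To our knowledge, the quadratic test that replaces them, and the resulting threshold, are new.

**Table 1.** Comparison by (A) number of lost nodes tolerated, (B) recipients required, (C) no need to know which nodes were lost, (D) holders may leave and return indefinitely, and (E) no table of individual states.

| | (A) | (B) | (C) | (D) | (E) |
|---|---|---|---|---|---|
| QAIOD [1] | $0$ | $1$ | – | yes | yes |
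| Gradient coding, erasures [11, 12] | $f$ | $f+1$ | no | no | yes |
| Gradient coding, errors [12] | $f$ | $2f+1$ | yes | no | yes |
| Flooding a table | $f$ | $f+1$ | yes | yes | no |
| CHA | $f$ | $2f+1$ | yes | yes | yes |
| RCHA (randomized) | $f$ | $f+1$ | yes | yes | yes |

## 3. Notation and Background

**Notation.** Logarithms are in base 2 unless indicated. The field with $p$ elements is $\mathbb F_p$, and its elements are identified with $0,\dots,p-1$. Mutual information is denoted by $I(\cdot\,;\cdot)$.

### 3.1 OMAS with Dynamic Communication Links

We follow the notation of [1], identifying each node with its index. The potential participants are $\mathcal V'=\{1,\dots,n\}$, with $n\ge2$. Some may never join, so $n$ is only an upper bound on the number of participants.

At step $k$, the active nodes $\mathcal V[k]$ communicate over a digraph in which node $j$ has out-neighbors $\mathcal N_j^+[k]\subseteq\mathcal V[k]$. The remaining and departing nodes are
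$$\mathcal R[k]=\mathcal V[k]\cap\mathcal V[k+1],\qquad \mathcal D[k]=\mathcal V[k]\setminus\mathcal V[k+1].$$
The sequence of digraphs is arbitrary but fixed in advance. Thus it does not depend on the random choices of the nodes.

In each step, every active node first transmits and then receives. All transmissions of a step are delivered in that step. An inactive node does nothing and retains its memory, as in QAIOD. A variable with argument $[k]$ denotes its value just before step $k$.

Let $\mathcal H=\bigcup_k\mathcal V[k]$. A node is *recurrent* if it is active infinitely often, and $\mathcal V_\infty$ is the set of recurrent nodes. The other nodes of $\mathcal H$ are *transient*. A departing node does not know whether it will return.

A *journey* is a directed path whose edges are present at strictly increasing time steps. Its nodes may be inactive between these steps. Every node has a trivial journey to itself.

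### 3.2 Interpolation

Let $p>n$ be prime, so that the indices are distinct nonzero elements of $\mathbb F_p$. For a set $B$ of $d$ indices and $b\in B$, put
$$w_b=\prod_{c\in B\setminus\{b\}}(b-c)^{-1},\qquad L_b(t)=w_b\prod_{c\in B\setminus\{b\}}(t-c).$$
For every polynomial $P(t)=\sum_{a=0}^{d-1}P_at^a$, Lagrange's formula and its coefficient of $t^{d-1}$ give
$$\sum_{b\in B}L_b(t)P(b)=P(t),\qquad \sum_{b\in B}w_bP(b)=P_{d-1}.\tag{1}$$
We identify $P$ with its coefficient vector and write $\varphi(b)=(1,b,\dots,b^{d-1})^\top$, so that $P(b)=\varphi(b)^\top P$.

## 4. Problem Formulation

Node $j$ has an initial state $x_j\in\{0,\dots,M\}$, where $M\ge1$. Define
$$\xi_j=(x_j,1),\qquad X=\sum_{j\in\mathcal H}\xi_j=\Big(\sum_{j\in\mathcal H}x_j,\ |\mathcal H|\Big).$$

**P2** (from [1]). From some step $k_0$ on, every active node outputs the floor or the ceiling of $|\mathcal H|^{-1}\sum_{j\in\mathcal H}x_j$.

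**Exact P2.** From some step $k_0$ on, every active node outputs $X$.

A solution of Exact P2 solves P2. The *memory* of an algorithm is the largest number of bits that a node keeps from one step to the next. The clock, the node's own index and initial state, and the known parameters are not counted.

## 5. Deterministic Historical Averaging with $2f+1$ Out-Neighbors

The following assumptions are used throughout, with integers $d\ge1$ and $0\le f<n$.

**Assumption 1.** Each node knows $n$, $M$, $f$ and its own index. When active, node $j$ can read the time $k$, knows whether it is departing, and knows the indices in $\mathcal N_j^+[k]\cap\mathcal R[k]$. It can address these nodes individually, and it can broadcast to $\mathcal N_j^+[k]$.

**Assumption 2.** The set $\mathcal V_\infty$ is nonempty, and there are $k_1\ge0$ and $T\ge1$ such that the following holds for every $k\ge k_1$. Only recurrent nodes are active at step $k$. Within the steps $k,\dots,k+T-1$, every recurrent node is active at least once and has a journey to every other recurrent node.

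Put $\mathcal C_j[k]=(\mathcal N_j^+[k]\cup\{j\})\cap\mathcal R[k]$. An active node $j$ is *$d$-supported* at step $k$ if $|\mathcal C_j[k]|\ge d$. For a departing node this reads
$$|\mathcal N_j^+[k]\cap\mathcal R[k]|\ge d.\tag{2}$$
A transient node is *lost* if it is not $d$-supported at its last active step. The set of lost nodes is $\mathcal F$.

**Assumption 3** (the $(d,f)$-handoff condition). (i) $|\mathcal F|\le f$. (ii) Every lost node is $d$-supported at some step.

Assumption 2 restricts nothing before $k_1$, and the nodes know neither $k_1$ nor $T$. It holds with $T=nT'$ if, eventually, the union of any $T'$ consecutive digraphs is a strongly connected digraph on $\mathcal V_\infty$. This is the form of connectivity used in the proof of [1, Theorem 3].

The condition of [1] is (2) with $d=1$ at every departure, and it implies Assumption 3 with $(d,f)=(1,0)$. A failure without notice is modeled by a last active step with no edges. Failures that deliver only part of a step's transmissions are outside the model. Departures followed by a return are unrestricted.

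Part (ii) concerns only the lost node's own initial state. Some such requirement is unavoidable, because a node that never transmits leaves no trace.

### 5.1 Coded Handoff Averaging

Fix a prime $p$ with $nM<p\le2nM$. Node $j$ holds a *share* $s_j\in\mathbb F_p^2$, initially zero. It also holds a flag $\eta_j$, initially $1$, which indicates that $\xi_j$ has not yet been encoded. We describe the first two strategies for general $d$, since both algorithms use them.

**Handoff Strategy.** Node $j$ performs a handoff at step $k$ if it is $d$-supported and either $\eta_j=1$ or $j\in\mathcal D[k]$. It lets $B$ be the $d$ smallest indices in $\mathcal C_j[k]$, and sends
$$L_b(j)\,s_j+\eta_j\,w_b\,\xi_j\tag{3}$$
to each $b\in B$, possibly including itself. It then sets $s_j=0$ and $\eta_j=0$. Afterwards, every node adds the messages (3) that it has received to its share. A departing node that is not $d$-supported keeps its variables.

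**Readout Strategy.** Time is divided into frames $r=0,1,\dots$. Frame $r$ starts at $\kappa_r=n(2^r-1)$ and consists of slots $1,\dots,n$ of $2^r$ steps each. A node remembers the number of the slot in which it was last active. It *enters a slot* when the current number differs from the remembered one, or when it is active for the first time.

On entering slot 1, node $j$ decodes its accumulators to obtain its output and then clears them. It also saves a copy of $(s_j,\eta_j\xi_j)$, called its *record*.

In slot $i$, node $i$ broadcasts its record at each of its active steps. Every node that receives the record rebroadcasts it at each later active step, and discards it on entering another slot. When a node first holds the record in that slot, it adds the term of node $i$ to each of the accumulators
$$m_a=\sum_i i^a s_i\quad(0\le a<d-1),\qquad m_{d-1}=\sum_i\big(i^{d-1}s_i+\eta_i\xi_i\big).\tag{4}$$

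**Decoding Strategy** (for $d=2f+1$). For each of the two coordinates separately, the node finds $e\in\mathbb F_p^n$ with at most $f$ nonzero entries such that
$$m_a+\sum_i i^ae_i=0\qquad(0\le a<2f).\tag{5}$$
It outputs $m_{2f}+\sum_i i^{2f}e_i$, or $\bot$ if there is no such $e$. This is Reed–Solomon syndrome decoding, which takes polynomial time [17].

> **Algorithm 1: CHA**
>
> **Input.** An OMAS satisfying Assumptions 1–3 with $d=2f+1$.
>
> **Initialization.** Each node sets $s_j=0$ and $\eta_j=1$. Its record and accumulators are zero, and its output is $\bot$.
>
> **Iteration.** At step $k$, each active node does the following.
> 1. If it enters a slot, it discards the record it was relaying. If this is slot 1, it also decodes, clears its accumulators and saves its own record.
> 2. It performs a handoff if the Handoff Strategy requires one.
> 3. It broadcasts the record of the current slot, if it holds it.
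> 4. It adds received handoffs to its share, and a newly held record to (4).
>
> **Output.** The most recently decoded value.

**Intuition.** The handoff of QAIOD preserves the total mass. Rule (3) preserves the $d$ moments $\sum_j j^as_j$, for $0\le a<d$, wherever the shares move. The top moment carries the historical sum, and the lower ones stay at zero. Lost shares therefore show up as nonzero lower moments among the survivors. For $d=1$, rule (3) simply passes the whole mass to one node.

### 5.2 Correctness Analysis of CHA

**Theorem 1.** *Suppose that Assumptions 1–3 hold with $d=2f+1$. Then CHA solves Exact P2 with $k_0\le8(k_1+nT)$. It uses $O((f+1)\log(nM))$ bits of memory, and $O(\log(nM))$ bits per link and step.*

**PROOF.** See Appendix A. □

**Remark 1** (Why the readout is separate). In QAIOD, the mass is also the only carrier of information, so a node that empties itself cannot relay anything across an absence.

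For example, let nodes 1 and 2 be always active, with $x_1=0$ and $x_2=6$. Let node 3, with $x_3=0$, have a two-way link to node 1 when $k\equiv0,1\pmod6$ and to node 2 when $k\equiv3,4\pmod 6$. It is inactive otherwise. Every window of six steps contains all links and is strongly connected, and every departure has a remaining out-neighbor.

Under QAIOD no mass passes between nodes 1 and 2, so node 1 outputs $0$ forever although the average is $2$. The sufficiency claim of [1, Theorem 3] therefore needs a further hypothesis. Theorem 1 with $f=0$ covers this network.

## 6. Randomized Historical Averaging with $f+1$ Out-Neighbors

Now let $d=f+1$. For each set $S\subseteq\mathcal V'$ of size $f$, call $P_S(t)=\prod_{c\in S}(t-c)$ a *candidate*. The *estimate* of a candidate $P$ is
$$Y(P)=\sum_{a=0}^{f}P_am_a.\tag{6}$$
If $S\supseteq\mathcal F$, then $P_S$ gives weight zero to the lost shares, and its estimate is $X$. Other candidates can give wrong estimates that look entirely plausible (see Section 8). We need a way to test them.

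### 6.1 Coded Handoff Averaging with Random Checks

Fix $0<\delta<1$ and let $g=f+\lceil\log_p(1/\delta)\rceil$. The nodes run $g$ independent copies of the following check. In each copy, node $j$ holds a vector $u_j\in\mathbb F_p^{d}$, initially zero.

**Handoff Strategy.** At a handoff to $B$, node $j$ draws independent uniform elements $\rho_{bc}\in\mathbb F_p$ for all $b<c$ in $B$. It sets $\rho_{cb}=-\rho_{bc}$ and $\rho_{bb}=0$. Together with (3), it sends
$$L_b(j)\,u_j+\sum_{c\in B}\rho_{bc}\,\varphi(c)\tag{7}$$
to each $b\in B$, and it sets $u_j=0$. Each recipient adds (7) to its own vector.

**Readout Strategy.** The record of node $i$ also contains $u_i$. Besides (4), the nodes accumulate the matrix $W=\sum_i\varphi(i)u_i^\top$. It defines the quadratic form
$$Q(P)=P^\top WP=\sum_iP(i)\,u_i^\top P.\tag{8}$$

**Decoding Strategy.** A candidate is *accepted* if $Q(P)=0$ in all $g$ copies. Among the accepted candidates, the node outputs an estimate with the largest second coordinate. If none is accepted, it outputs $\bot$.

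> **Algorithm 2: RCHA**
>
> **Input.** An OMAS satisfying Assumptions 1–3 with $d=f+1$, and $\delta\in(0,1)$.
>
> **Initialization.** As in CHA, with all check vectors equal to zero.
>
> **Iteration.** As in CHA, with the three strategies of this subsection.
>
> **Output.** The most recently decoded value.

The decoder examines all $\binom nf$ candidates once per frame. Its running time is thus polynomial in $n$ for fixed $f$.

### 6.2 Correctness Analysis of RCHA

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $d=f+1$. With probability at least $1-\delta$, every active node executing RCHA outputs $X$ at every step $k\ge8(k_1+nT)$. With*
$$\lambda=(f+1)\log(nM)+\log(1/\delta),$$
*the algorithm always uses $O((f+1)^2\lambda)$ bits of memory, and $O((f+1)\lambda)$ bits per link and step.*

**PROOF.** See Appendix B. □

**Remark 2** (Intuition of Theorem 2). The random terms in (7) cancel in (8) because $P(b)P(c)-P(c)P(b)=0$. These identities are the Koszul relations among the evaluations of $P$.

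After losses, the random terms of a handoff still cancel identically only if the candidate recovers all parts of that handoff with one common factor. A candidate has only $f$ roots, so it cannot vanish at all $f+1$ recipients. This ties the factor of each handoff to the later fate of one of its recipients, and forces the factor to be $0$ or $1$.

Wrong candidates may therefore pass the test, but they can only omit initial states. The largest count identifies the complete sum.

## 7. Memory Lower Bounds with at Most $f$ Out-Neighbors

If $d\le f$, all recipients of a handoff may be lost, and an initial state may then be unrecoverable. We exclude this obstruction. Call a network *traceable* if every node of $\mathcal H$ has a journey to a recurrent node. On traceable networks satisfying Assumption 2, flooding a table solves Exact P2 with $n\lceil\log(M+2)\rceil$ bits.

The next theorem applies to all randomized algorithms operating under Assumption 1, with unlimited message length and computation. Put $K=M+1$ for Exact P2. For P2, assume $M\ge2n$ and put $K=\lfloor M/(2n)\rfloor+1$.

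**Theorem 3.** *Let $1\le d\le f$, and consider an algorithm with $\sigma$ bits of memory.*

*(a) Suppose that, for all initial states, it solves the problem with probability at least $19/20$ on every traceable network satisfying Assumptions 2 and 3. Then*
$$\sigma\ge\Big(\frac15\Big\lfloor\frac{n-f}{4}\Big\rfloor-1\Big)\log K.$$

*(b) Suppose that it does so on those of these networks in which every departure of a node outside $\mathcal F$ has an out-neighbor that is active at all times. Then, for every integer $\nu>f$ with $\nu+\binom\nu f\le n$,*
$$\sigma\ge\frac{2}{5\nu}\binom\nu f\log K.$$
*For fixed $f\ge2$, this gives $\sigma=\Omega(n^{1-1/f}\log K)$.*

**PROOF.** See Appendix C. □

Assumption 3 becomes weaker as $d$ decreases. Theorems 2 and 3(a), together with flooding, therefore give the threshold.

**Corollary 1.** *Let $1\le f\le n/2$, and consider traceable networks satisfying Assumptions 1–3. As $n\to\infty$, the least memory needed to solve Exact P2 with probability $19/20$ is $\Theta(n\log(M+1))$ if $d\le f$, and $O(f^3\log(nM))$ if $d\ge f+1$.*

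## 8. Application: Sensor Fusion with Unannounced Failures

**Setup.** Take $n=5$, $M=12$, $p=61$, $f=1$ and $d=2$. Sensor 1 is the only recurrent node. It reads $x_1=0$ and has no out-edges, so $\eta_1$ stays equal to $1$. Every other sensor that joins reads $12$.

*Scenario 1.* Sensor 3 joins, hands off to $\{1,3\}$, and is lost. The historical average is $6$.

*Scenario 2.* Sensor 5 joins and hands off to $\{1,5\}$. Sensor 4 joins and departs with a handoff to $\{1,5\}$. Then sensor 5 is lost. The historical average is $8$.

By (3), sensor 1 holds $-\xi_3/2$ in the first scenario and $-(\xi_4+\xi_5)/4$ in the second. Both equal $(-6,-1/2)$, so the share alone cannot determine the average. In both scenarios,
$$Y(t-c)=\big(6(c-1),\ (c+1)/2\big).$$

The checks separate the two cases. In Scenario 1, $Q(t-c)=\rho(1-c)(3-c)$ with $\rho$ uniform. Unless $\rho=0$ in every copy, the accepted values are $c=1$ and $c=3$, with estimates $(0,1)$ and $(12,2)$. In Scenario 2 they are $c=1$ and $c=5$, with estimates $(0,1)$ and $(24,3)$. Each time, the larger count gives the correct answer.

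**Memory at scale.** Take $n=10^6$, $M=1023$, $f=3$ and $\delta=10^{-9}$, so that $g=4$. With four remaining out-neighbors, RCHA stores fewer than 140 words of 31 bits. With three, Theorem 3(a) shows that every algorithm for Exact P2 needs more than $4.9\times10^5$ bits.

## 9. Conclusions

Under Assumptions 1–3, $f+1$ remaining out-neighbors are necessary and sufficient for exact historical averaging with small memory and small error probability when $f$ unidentified nodes may be lost. Randomization is unnecessary from $2f+1$ out-neighbors on.

We have not determined the memory needed by deterministic algorithms for $f+1\le d\le2f$. Two other open directions are a decoder for RCHA that is polynomial in $f$, and a repair mechanism that would allow $f$ losses per time window.

## Appendix A. Proof of Theorem 1

We first prove two lemmas that hold for every $d$ and for both algorithms. We then analyze the decoder.

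**Lemma 1.** *For every $k$ and every polynomial $P$ of degree less than $d$,*
$$\sum_{j\in\mathcal V'}P(j)\,s_j[k]=P_{d-1}\sum_{j:\,\eta_j[k]=0}\xi_j.$$

*Proof.* Both sides vanish at $k=0$. A handoff by $j$ removes $P(j)s_j$ from the left side. By (1), its messages add
$$\sum_{b\in B}P(b)\big(L_b(j)s_j+\eta_jw_b\xi_j\big)=P(j)s_j+\eta_jP_{d-1}\xi_j.$$
The right side also grows by $\eta_jP_{d-1}\xi_j$. All transmissions precede all receptions, so the effects of simultaneous handoffs add. □

Call frame $r\ge1$ *good* if $\kappa_{r-1}\ge k_1$ and $2^{r-1}\ge T$. Every frame after a good frame is good.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. The first good frame ends before step $8(k_1+nT)$. In a good frame starting at $\kappa$, each recurrent node accumulates exactly one term for each $i\in\mathcal V_\infty$, formed from the variables of $i$ at time $\kappa$, and no other term. It decodes these sums at its first active step in the next frame.*

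*Proof.* Frame $r\ge1$ is good exactly when $2^{r-1}\ge\Lambda:=\max\{T,1+k_1/n\}$. The least such $r$ satisfies $2^{r-1}<2\Lambda$. Hence $\kappa_{r+1}<8n\Lambda\le8(k_1+nT)$.

From the frame before the first good frame onward, only recurrent nodes are active, and each of them is active in every slot. Since $n\ge2$, a recurrent node enters each slot of a good frame at its first active step in that slot. It therefore discards any earlier record before transmitting.

A node saves its own record at its first active step in slot 1. Its variables have not changed since $\kappa$, because it was inactive in between. In slot $i$, only the record of node $i$ can be broadcast. If $i$ is recurrent, this record reaches all recurrent nodes along the journeys of Assumption 2. Otherwise nothing is broadcast. □

Now let Assumption 3 hold, and let $\kappa$ be the start of a good frame. Every transient node was $d$-supported at some step before $k_1$, and it cleared its flag at the first such step. Thus $\mathcal H$ is the disjoint union of $\{j:\eta_j[\kappa]=0\}$ and $\{j\in\mathcal V_\infty:\eta_j[\kappa]=1\}$.

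A transient node outside $\mathcal F$ handed off at its last step. It received no handoff in that step, because it was not in $\mathcal R[k]$. Its share is therefore zero, as is the share of a node that never joined. Lemmas 1 and 2 now give, for every $P$ of degree less than $d$,
$$\sum_{a=0}^{d-1}P_am_a=P_{d-1}X-\sum_{c\in\mathcal F}P(c)\,s_c[k_1].\tag{9}$$

Let $d=2f+1$ and fix one coordinate. Put $e_c=s_c[k_1]$ for $c\in\mathcal F$, and $e_c=0$ otherwise. By (9) with $P=t^a$ for $a<2f$, this vector solves (5).

It is the only solution with at most $f$ nonzero entries. Indeed, the difference of two such solutions has at most $2f$ nonzero entries, and its moments of orders $0,\dots,2f-1$ vanish. A square Vandermonde matrix with distinct nodes is invertible, so the difference is zero.

By (9) with $P=t^{2f}$, the decoder outputs $X$ modulo $p$. Both coordinates of $X$ are less than $p$, so the output is $X$. Lemma 2 gives the bound on $k_0$. Finally, a node stores $O(f+1)$ field elements, a slot number and $O(1)$ flags. A link carries at most one handoff and one record per step. □

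## Appendix B. Proof of Theorem 2

We show that the correct estimate is always accepted. We then trace the effect of each handoff on the accumulators, and use it to describe the other accepted estimates.

**A correct candidate is accepted.** In each copy of the check, for all $k$ and all $P$ of degree at most $f$,
$$\sum_{j\in\mathcal V'}P(j)\,u_j[k]^\top P=0.$$
This holds initially. A handoff by $j$ removes $P(j)u_j^\top P$ from the sum and adds
$$\sum_{b\in B}P(b)L_b(j)\,u_j^\top P+\sum_{b,c\in B}\rho_{bc}P(b)P(c).$$
The first term equals the removed one by (1), and the second is zero.

As for the shares, $u_j[k]=0$ for $k\ge k_1$ and $j\notin\mathcal V_\infty\cup\mathcal F$. Every candidate $P$ is monic of degree $d-1$. Hence Lemma 2 and (9) give, in every good frame,
$$Q(P)=-\sum_{c\in\mathcal F}P(c)\,u_c[k_1]^\top P,\qquad Y(P)=X-\sum_{c\in\mathcal F}P(c)\,s_c[k_1].\tag{10}$$

Since $|\mathcal F|\le f<n$, some candidate vanishes on $\mathcal F$. By (10), it is accepted and its estimate is $X$.

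The right sides of (10) depend neither on the frame nor on the decoding node. It therefore suffices to bound the error probability in one good frame. Fix one, starting at $\kappa$, and fix a candidate $P$.

**Backward weights.** The times and recipient sets of the handoffs are determined by the network and do not depend on the random choices. Write $h=(j,k,B)$ for a handoff by $j$ to $B$ at a step $k<\kappa$.

Define deterministic weights $U_j[k]\in\mathbb F_p$ backward in time. Set $U_j[\kappa]=P(j)$ for $j\in\mathcal V_\infty$, and $U_j[\kappa]=0$ otherwise. For $k<\kappa$, set
$$U_j[k]=\begin{cases}\sum_{b\in B}L_b(j)\,U_b[k+1],&\text{if }(j,k,B)\text{ is a handoff},\\[2pt] U_j[k+1],&\text{if }j\text{ performs no handoff at step }k.\end{cases}\tag{11}$$

By (3) and (11),
$$\sum_jU_j[k+1]s_j[k+1]-\sum_jU_j[k]s_j[k]=\sum_{(j,k,B)}\eta_j[k]\,\xi_j\sum_{b\in B}w_bU_b[k+1],$$
where the right side runs over the handoffs of step $k$. Summing over $k<\kappa$ and using (4) and (6), we obtain
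$$Y(P)=\sum_{h=(j,k,B)}\eta_j[k]\,\xi_j\sum_{b\in B}w_bU_b[k+1]+\sum_{j\in\mathcal V_\infty}\eta_j[\kappa]\,\xi_j.\tag{12}$$

The same computation for $\sum_jU_j[k]\,u_j[k]^\top P$, with (7) in place of (3), gives
$$Q(P)=\sum_{h=(j,k,B)}\ \sum_{\substack{b,c\in B\\ b<c}}\rho^h_{bc}\,\big(U_b[k+1]P(c)-U_c[k+1]P(b)\big).\tag{13}$$

Call $P$ *consistent* if the coefficient of every $\rho^h_{bc}$ in (13) is zero. This is a deterministic property. If $P$ is not consistent, then (13) is a nonzero linear form in independent uniform variables, so it is uniform on $\mathbb F_p$. Such a candidate passes all $g$ copies with probability $p^{-g}$.

**Consistent candidates give partial sums.** Let $P$ be consistent. We prove by backward induction on $k$ that
$$U_j[k]\in\{0,P(j)\}\qquad\text{for all }j\in\mathcal V'.\tag{14}$$
This holds at $\kappa$. Assume it at $k+1$. It carries over to every node that performs no handoff at step $k$.

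Consider a handoff $h=(j,k,B)$. Since $|B|=f+1$ and $P$ has $f$ roots, some $c\in B$ has $P(c)\neq0$. Put $\mu_h=U_c[k+1]/P(c)$. By the induction hypothesis, $\mu_h\in\{0,1\}$. Consistency gives
$$U_b[k+1]=\mu_hP(b)\qquad\text{for all }b\in B.\tag{15}$$
By (11), (15) and (1), $U_j[k]=\mu_hP(j)$. This proves (14).

Since $P$ is monic, (15) and (1) also give $\sum_{b\in B}w_bU_b[k+1]=\mu_h$. Each node contributes to (12) at most once: either at its first handoff, or through the last sum if it has not yet performed one. Therefore
$$Y(P)=\sum_{j\in\mathcal J}\xi_j\qquad\text{for some }\mathcal J\subseteq\mathcal H.$$
The second coordinate is $|\mathcal J|\le|\mathcal H|<p$. It equals $|\mathcal H|$ only if $Y(P)=X$.

**Error probability and resources.** The probability that some inconsistent candidate is accepted is at most
$$\binom nf p^{-g}\le p^{f-g}\le\delta.$$
Outside this event, $X$ is an accepted estimate and every different accepted estimate has a smaller count. By (10) and Lemma 2, all active nodes then output $X$ at all steps $k\ge8(k_1+nT)$.

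A handoff or a record has $O(g(f+1))$ field elements, and the accumulators have $O(g(f+1)^2)$. Since $g\log p\le(f+1)\log p+\log(1/\delta)=O(\lambda)$, the stated bounds follow. □

## Appendix C. Proof of Theorem 3

Let $\Delta=1$ for Exact P2 and $\Delta=2n$ for P2. Certain nodes, called *sources*, receive initial states $\Delta\theta_i$, where the $\theta_i$ are independent and uniform on $\{0,\dots,K-1\}$. All other initial states are zero.

When $|\mathcal H|$ is known, a correct output determines the sum of the $\theta_i$ over the participating sources. For P2, this is because the possible averages are at least $2$ apart, while the output differs from the average by less than $1$.

We use three standard facts [18], also in their conditional forms.

- **(F1)** If $\omega_1,\omega_2,\dots$ are independent and $\Gamma$ takes at most $2^\beta$ values, then $\sum_iI(\Gamma;\omega_i)\le\beta$.
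- **(F2)** If $\Gamma$ and $\Gamma'$ are independent given $\omega$, then $I(\Gamma,\Gamma';\omega)\le I(\Gamma;\omega)+I(\Gamma';\omega)$.
- **(F3)** If $\theta$ is uniform on $K\ge2$ values and can be guessed from $\Gamma$ with error probability at most $1/10$, then $I(\Gamma;\theta)\ge\frac9{10}\log K-\frac12\ge\frac25\log K$. This follows from Fano's inequality.

**Part (a).** Let $\tau=\lfloor(n-f)/4\rfloor$. We may assume $\tau\ge1$. We use $4\tau+f\le n$ nodes, all active at step 0:

- sources $a_i$ and relays $b_i$, for $1\le i\le2\tau-1$;
- two collectors $v$ and $v'$;
- a set $Z$ of $f$ further nodes.

Let $A,A'\subseteq\{1,\dots,2\tau-1\}$ have size $\tau$ and exactly one common element $\iota$. Together they cover all indices. The network for $(A,A')$ is as follows.

1. At step 0, each $a_i$ has an edge to $b_i$, and each $b_i$ has an edge to $v'$. Each node of $Z$ has edges to $v$ and to the rest of $Z$. No node departs.
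2. At step 1, every source and every relay has edges to all of $Z$. In addition, $a_i$ has an edge to $v$ if $i\in A$, and $b_i$ has an edge to $v'$ if $i\in A'$. The sources and relays depart for good.
3. At step 2, the nodes of $Z$ have no edges and depart for good. From step 2 on, $v$ and $v'$ are linked in both directions.

The sources and relays depart with at least $f\ge d$ remaining out-neighbors. Thus $\mathcal F=Z$, and each node of $Z$ is $d$-supported at step 0. Assumption 2 holds with $k_1=3$ and $T=1$. The network is traceable, since $a_i$ reaches $v$ if $i\in A$ and reaches $v'$ through $b_i$ if $i\in A'$.

Choose $(A,A')$ uniformly, independently of everything else. Let $\omega_i$ consist of $\theta_i$ and the random choices of $a_i$. Let $\Gamma$ consist of the memory of $v$ at time 2 and the residue $\sum_{i\in A}\theta_i\bmod K$. Define $\Gamma'$ in the same way from $v'$ and $A'$.

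The variable $\Gamma$ is a function of $A$, of $(\omega_i)_{i\in A}$, and of the random choices of $v$ and $Z$. The variable $\Gamma'$ is a function of $A'$, of $(\omega_i)_{i\in A'}$, and of the random choices of $v'$ and the relays. Hence $\Gamma$ and $\Gamma'$ are independent given $(A,A',\omega_\iota)$.

Given $A$, the index $\iota$ is uniform on $A$, is independent of $(\Gamma,(\omega_i)_i)$, and determines $A'$. By (F1),
$$I(\Gamma;\omega_\iota\mid A,A')\le\frac{\sigma+\log K}{\tau}.$$
The same bound holds for $\Gamma'$.

From the two memories, one can simulate the collectors from step 2 on, using fresh randomness. Their eventual output gives $\sum_i\theta_i$ with probability at least $19/20$. This reveals
$$\theta_\iota\equiv\sum_{i\in A}\theta_i+\sum_{i\in A'}\theta_i-\sum_i\theta_i\pmod K.$$
By (F3) and (F2),
$$\frac25\log K\le I(\Gamma,\Gamma';\omega_\iota\mid A,A')\le\frac{2(\sigma+\log K)}{\tau},$$
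which gives the stated bound.

**Part (b).** We use $\nu$ nodes called *holders*, and one source $a_S$ for each set $S$ of $f$ holders.

In the network $\mathcal G_0$, the holders are always active and form a complete digraph. The source $a_S$ is active only at step 0, when its out-neighbors are the members of $S$.

The network $\mathcal G_S$ differs from $\mathcal G_0$ in two ways. The source $a_S$ never joins. The holders in $S$ have no edges at step 1 and depart for good at that step.

All these networks are traceable and satisfy Assumptions 2 and 3. In $\mathcal G_S$, the lost nodes are the members of $S$, which are $d$-supported at step 0. Every participating source $a_{S'}$ has an out-neighbor in $S'\setminus S$, and this holder never leaves. The algorithm must therefore succeed on each of these networks.

Let $\Gamma$ be the list of the memories of the holders at time 1 in $\mathcal G_0$. It takes at most $2^{\nu\sigma}$ values. With the same initial states and random choices, a holder outside $S$ receives the same messages at step 0 in $\mathcal G_0$ and in $\mathcal G_S$. Thus $\Gamma$ suffices to simulate the surviving holders in either network.

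The two eventual outputs give $\sum_{S'}\theta_{S'}$ and $\sum_{S'\ne S}\theta_{S'}$. Their difference is $\theta_S$ with probability at least $9/10$. This holds for every $S$, so (F1) and (F3) give
$$\nu\sigma\ge\sum_SI(\Gamma;\theta_S)\ge\frac25\binom\nu f\log K.$$
For fixed $f\ge2$, the largest admissible $\nu$ is $\Theta(n^{1/f})$ and satisfies $\binom\nu f=\Theta(n)$. This gives the last assertion. □
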